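\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\biboptions{authoryear}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{kor}[theorem]{Corollary}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\bigo}{\mathcal{O}}
\DeclareMathOperator{\rk}{rk}

\begin{document}

\title{The Output-Sensitive Complexity of Matroid Optimization with Ordinal Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Matroid problems with one sum objective and a fixed number of ordinal objectives are known to be polynomially solvable if the number of categories is fixed. Otherwise the non-dominated set may be exponentially large, and the question is whether it can be computed with an effort that is polynomial in its size.

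In this paper we answer this question for every number of ordinal objectives. With one ordinal objective, all efficient bases are supported and the non-dominated set can be listed with polynomial delay, even for partially ordered categories. With two or more, almost all subsets of the ground set, namely $2^{(1-\varepsilon)n}$ of them, may have to be tested for independence although the output has polynomial size. More generally, we determine all combinations of sum and ordinal objectives for which an output-polynomial number of independence tests suffices. Finally, we show that the difficulty persists for spanning trees: under the Exponential Time Hypothesis, one sum objective and four ordinal objectives admit no output-polynomial algorithm on series-parallel graphs.
\end{abstract}

\maketitle

\section{Introduction}

Multi-objective matroid problems, and spanning tree problems in particular, can have exponentially many non-dominated points. Their algorithms are therefore best judged relative to the size of the output, see \cite{BEMM}. In this paper we take this point of view for problems with ordinal objective functions.

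An ordinal objective assigns a grade rather than a number to each element. The links of a planned network, for example, have a construction cost, but their environmental impact may only be known through an expert's ranking. Such a ranking can have as many grades as there are links, and several experts may supply different rankings. The number of categories is then part of the input.

Ordinal weights were studied for shortest paths by \cite{Schaefer}. For matroids with one sum objective and one ordinal objective with two categories, \cite{GKS} prove that the efficient bases are supported and connected. \cite{KSS} allow $K$ categories. For a matroid of rank $r$ they solve up to $\binom{r+K-1}{K-1}$ matroid intersection problems and filter the results, and they also discuss several ordinal objectives. This is polynomial for fixed $K$, but it is not bounded polynomially in the output. \cite{FIN} extend the binary and the lexicographic models to M-convex functions. On the negative side, the oracle lower bounds of \cite{DKSa} for bases of prescribed weight rule out output-polynomial algorithms for two sum objectives.

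We consider $s$ sum objectives and $p$ ordinal objectives with arbitrarily many categories, and we prove three main results.
\begin{enumerate}
\item For $s=p=1$ the non-dominated set can be listed with polynomial delay and polynomial space (Theorem~\ref{thm:delay}).
\item An output-polynomial number of independence tests suffices if and only if $s\le1$ and $s+p\le2$ (Corollary~\ref{kor:class}). For $s=1$ and $p=2$ the lower bound is exponential while the output is polynomial, even if one of the ordinal objectives is binary (Theorem~\ref{thm:oracle}).
\item Under the Exponential Time Hypothesis there is no output-polynomial algorithm for spanning trees with $s=1$ and $p=4$, even if the costs are polynomially bounded (Theorem~\ref{thm:eth}).
\end{enumerate}
Thus, in the presence of a sum objective, a single ordinal objective is exactly what can be handled on general matroids. The third result requires the most work, since a graph cannot hide information behind an oracle.

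Section~\ref{sec:prelim} collects definitions and known tools. One ordinal objective is treated in Section~\ref{sec:one}, several ordinal objectives in Section~\ref{sec:several}, and spanning trees in Section~\ref{sec:trees}. Section~\ref{sec:concl} lists the cases that remain open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Matroid Theory}

Let $\M$ be a matroid with ground set $E$, $|E|=n$, rank function $\rk$, rank $r$ and set of bases $\X$. Unless it is specified by a graph, $\M$ is accessed through an oracle that tests independence. A \emph{swap} of a basis $B$ is a pair $(f,e)$ with $f\in B$, $e\notin B$ and $B-f+e\in\X$. The \emph{base polytope} is the convex hull of the incidence vectors $\chi_B$, $B\in\X$. We use the following classical results, see \cite{Schrijver}.
\begin{itemize}
\item \textbf{Greedy optimality.} A basis has minimum weight if and only if no swap decreases its weight. Such a basis contains a maximal independent subset of every sublevel set of the weights. The minimum weight bases are the bases of a matroid.
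\item \textbf{Edmonds' theorem.} The intersection of the base polytopes of two matroids on $E$ is the convex hull of their common bases. A common basis of minimum weight, if one exists, can be found in polynomial time.
\item \textbf{Rado's theorem.} Sets $A_1,\dots,A_r\subseteq E$ have an independent system of distinct representatives if and only if $\rk(\bigcup_{j\in J}A_j)\ge|J|$ for all $J\subseteq\{1,\dots,r\}$.
\end{itemize}

\subsection{Multi-objective Optimization}

\paragraph{Ordinal Dominance}
A \emph{sum objective} is given by $w:E\to\mathbb{Z}_{\ge0}$, with $w(B)=\sum_{e\in B}w(e)$. An \emph{ordinal objective} is a map $o:E\to\{1,\dots,K\}$, where smaller categories are better. Only their order matters, so we may assume $K\le n$, and we use arbitrary integers as categories in constructions. The \emph{counting vector} $c(B)$ has the entries $c_j(B)=|\{e\in B:o(e)=j\}|$.

An $r$-set $B$ is \emph{at least as good} as an $r$-set $B'$ w.r.t.\ $o$ if there is a bijection $\pi:B\to B'$ with $o(e)\le o(\pi(e))$ for all $e\in B$. This is the comparison of sorted vectors used by \cite{KSS}. Equivalently,
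\begin{equation}\label{eq:thr}
|\{e\in B:o(e)>t\}|\le|\{e\in B':o(e)>t\}|\qquad\text{for all }t .
\end{equation}

\paragraph{Combined Objectives}
For fixed $s$ and $p$ we consider the problem
\begin{equation}\label{p:main}\tag{MP$_{s,p}$}
\begin{array}{rl}
\min&\bigl(w_1(B),\dots,w_s(B),o_1(B),\dots,o_p(B)\bigr)\\
\text{s.\,t.}&B\in\X .
\end{array}
\end{equation}
The \emph{outcome} of a basis consists of its $s$ sums and its $p$ counting vectors. A basis \emph{dominates} another one if it is at least as good in each objective and has a different outcome. Undominated bases are \emph{efficient}. Their outcomes form the \emph{non-dominated set}, whose cardinality is denoted by $N$.

\paragraph{Output-Sensitive Complexity}
A bound is \emph{output-polynomial} if it is polynomial in the input length and $N$. An algorithm has \emph{polynomial delay} if the time before the first output, between two outputs, and after the last output is polynomial in the input length.

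\begin{example}
Double each edge of a path with $r$ edges. Give the $j$-th pair the categories $2j-1$ and $2j$ and the costs $1$ and $0$, respectively. Then $N=2^r$. If all costs are set to zero, then $N=1$, although $2^r$ counting vectors are still attained.
\end{example}

\section{Problems with One Ordinal Objective Function}\label{sec:one}

In this section $s=p=1$. We allow an arbitrary partial order $\preceq$ on the categories, numbered such that $i\prec j$ implies $i<j$. For $r$-sets we write $B\preceq B'$ if some bijection $\pi:B\to B'$ satisfies $o(e)\preceq o(\pi(e))$ for all $e$, and dominance is defined accordingly.

A \emph{valuation} is a function $v$ on the categories with $v(i)<v(j)$ whenever $i\prec j$. A basis is \emph{supported} if, for some valuation, it has minimum weight w.r.t.\ $\omega_v(e)=w(e)+v(o(e))$. We write $\sigma(B)=\sum_{e\in B}o(e)$.

\subsection{Interrelation Between Efficient and Supported Bases}

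For $B\in\X$ define a directed multigraph $D(B)$ on the categories. Each swap $(f,e)$ gives a \emph{swap arc} from $o(f)$ to $o(e)$ of length $w(e)-w(f)$, possibly a loop. Each pair $i\prec j$ gives an \emph{order arc} from $i$ to $j$ of length $-1/K$. The following characterization is in the spirit of the weight splitting of \cite{Frank}.

\begin{theorem}\label{thm:supp}
For $B\in\X$ the following are equivalent: (a) $B$ is efficient; (b) $D(B)$ has no negative cycle; (c) $B$ is supported.
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Suppose that there is a simple negative cycle. The order arcs are acyclic, so it contains swap arcs, belonging to $(f_1,e_1),\dots,(f_m,e_m)$ in cyclic order. The $f_t$ are distinct, the $e_t$ are distinct, and $o(e_t)\preceq o(f_{t+1})$ with indices modulo $m$. Hence
\[
S=(B\setminus\{f_1,\dots,f_m\})\cup\{e_1,\dots,e_m\}
\]
satisfies $S\preceq B$. The cycle has fewer than $K$ order arcs and $w$ is integral, so $w(S)\le w(B)$. If equality holds, then the cycle contains an order arc and $\sigma(S)<\sigma(B)$.

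The set $S$ need not be a basis. However, the $r$-sets $S'\preceq B$ are the bases of the transversal matroid of the family $\{e:o(e)\preceq o(f)\}$, $f\in B$. The point
\[
x=\frac1m\sum_{t=1}^m\chi_{B-f_t+e_t}=\Bigl(1-\frac1m\Bigr)\chi_B+\frac1m\chi_S
\]
lies in the base polytopes of both $\M$ and this matroid. By Edmonds' theorem it is a convex combination of common bases. The pair $(w,\sigma)$ is lexicographically smaller at $x$ than at $B$, so the same holds for one of these bases. This basis dominates $B$.

(b)$\Rightarrow$(c). Without negative cycles there is a potential $v$ such that $v(i)-v(j)$ is at most the length of every arc from $i$ to $j$. By the order arcs, $v$ is a valuation. By the swap arcs, no swap decreases $\omega_v$.

(c)$\Rightarrow$(a). A basis dominating $B$ would have smaller $\omega_v$-weight.
\end{proof}

\subsection{Algorithmic Consequences}

Let $c^*$ be the counting vector with $c_1^*+\dots+c_j^*=\rk(\{e:o(e)\le j\})$ for all $j$. It is attained exactly by the bases that minimize $\sigma$. For $u\ne c^*$ let $\theta(u)$ be the first index at which $u$ and $c^*$ differ.

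\begin{lem}\label{lem:parent}
Let $B$ be efficient, $c(B)\neq c^*$ and $\theta=\theta(c(B))$. Then $B$ has a swap $(f,e)$ with $o(e)=\theta<o(f)$ such that $B-f+e$ is efficient.
\end{lem}

\begin{proof}
Let $B$ be optimal for $\omega_v$ and let $A=\{e:o(e)\le\theta\}$. Since $|B\cap A|<\rk(A)$, there are swaps $(f,e)$ with $f\notin A$ and $e\in A$. Choose one that minimizes $\lambda=\omega_v(e)-\omega_v(f)\ge0$, and increase $v$ by $\lambda$ on all categories $j>\theta$. The result is a valuation for which $B$ still has no improving swap, and $B-f+e$ now has the same weight as $B$. Hence $B-f+e$ is efficient. Finally $o(e)=\theta$, because $B$ already has the maximum number of elements in the categories below $\theta$.
\end{proof}

Each such swap increases $u_1+\dots+u_{\theta(u)}$ for $u=c(B)$, where $\theta(c^*)=K$. So $c^*$ is reached after at most $r$ swaps. The efficient bases with counting vector $c^*$ are the minimizers of $w+C\sigma$ for large $C$, and thus the bases of a matroid. This extends the connectedness theorem of \cite{GKS} to all $K$.

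\begin{kor}
Any two efficient bases are joined by at most $3r$ swaps through efficient bases.
\end{kor}

Call $u$ \emph{efficient} if it is the counting vector of an efficient basis. To \emph{test} $u$, we compute a basis of minimum $w$-weight with counting vector $u$ by intersecting $\M$ with a partition matroid, as in \cite{KSS}. If there is one, we check condition (b) of Theorem~\ref{thm:supp}.

Let $\mathbf 1_j$ denote the $j$-th unit vector. The \emph{parent} of an efficient vector $u\ne c^*$ is the efficient vector $u+\mathbf 1_{\theta(u)}-\mathbf 1_j$ with the smallest $j>\theta(u)$. It exists by Lemma~\ref{lem:parent}. Algorithm~\ref{alg} applies the reverse search principle of \cite{AF} to this rule.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Enumeration for one ordinal objective}\label{alg}
\KwIn{Matroid $\M$, sum objective $w$, ordinal objective $o$}
\KwOut{One efficient basis for each non-dominated point}
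Put $c^*$ on an empty stack\;
\While{the stack is not empty}{
  Remove the top vector $u$\;
  Output a basis of minimum $w$-weight with counting vector $u$\;
  \ForEach{pair $i<j$}{
    \If{$u'=u-\mathbf 1_i+\mathbf 1_j$ is efficient and has parent $u$}{Put $u'$ on the stack\;}
  }
}
\end{algorithm}

\begin{theorem}\label{thm:delay}
Algorithm~\ref{alg} lists every non-dominated point exactly once and uses polynomial space. Its delay is that of $\bigo(K^3)$ weighted matroid intersections and negative cycle tests.
\end{theorem}

\begin{proof}
Non-dominated points correspond bijectively to efficient counting vectors. The parent rule arranges these in a tree with root $c^*$ and depth at most $r$, which the algorithm traverses. Each iteration produces one output and examines at most $K^2$ candidates with at most $K$ tests each. The stack holds $\bigo(rK^2)$ vectors.
\end{proof}

\begin{rem}
Theorem~\ref{thm:delay} applies to the product order of any number of ordinal criteria. This models the requirement that one and the same bijection $\pi$ works for all criteria. In \eqref{p:main} each objective has its own bijection, and we will see that this changes the complexity.
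\end{rem}

\section{Problems with Several Ordinal Objective Functions}\label{sec:several}

If $s\le1$ and the number of categories is fixed, one can prescribe the number of elements in every combination of categories and solve polynomially many matroid intersection problems. We now drop the assumption on the categories.

\subsection{Two Ordinal Objectives}

For $s=0$ and $p=2$, the bases that are optimal for some pair of valuations already reveal everything that matters about $\M$.

\begin{theorem}\label{thm:two}
For $s=0$ and $p=2$ the non-dominated set can be determined with $\bigo(n^2N)$ oracle calls.
\end{theorem}

\begin{proof}
For valuations $v=(v_1,v_2)$ let $\omega_v(e)=v_1(o_1(e))+v_2(o_2(e))$. We maintain a list $\mathcal Z$ of bases together with all their swaps. Whether a listed basis is optimal for $\omega_v$ is then a known system of linear inequalities in $v$. Hence we can decide without the oracle whether there is a $v$ for which no listed basis is optimal. If so, we add a greedy basis for this $v$ and determine its swaps, using $\bigo(n^2)$ calls. Its outcome is non-dominated and new, so this stops after at most $N$ rounds.

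Let $K_1,K_2$ be the numbers of categories, and call $(o_1(e),o_2(e))$ the \emph{cell} of $e$. Every downward closed set of cells has the form $D=\{(i,j):j\le h(i)\}$ with $h$ integral and non-increasing. Let $E_D$ be the set of elements whose cell is in $D$. For the valuations
\[
v_1(i)=-h(i)-1+\frac{i}{K_1+1},\qquad v_2(j)=j
\]
we have $E_D=\{e:\omega_v(e)<0\}$. Some listed basis is optimal for $\omega_v$. Therefore $\rk(E_D)=\max_{Z\in\mathcal Z}|Z\cap E_D|$ is known for every $D$.

Call a multiset of $r$ cells \emph{admissible} if at most $\rk(E_D)$ of them lie in $D$, for every $D$. The cells of any basis are admissible. Conversely, let $z_1,\dots,z_r$ be admissible, and let $A_j$ consist of the elements whose cell is componentwise at most $z_j$. Then $\bigcup_{j\in J}A_j=E_D$, where $D$ is the downward closure of $\{z_j:j\in J\}$, and this set has rank at least $|J|$. By Rado's theorem some basis is at least as good as $z_1,\dots,z_r$ in both objectives. Hence the non-dominated set consists of the non-dominated outcomes of admissible multisets, which can be found without further calls.
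\end{proof}

Note that Theorem~\ref{thm:two} bounds the number of oracle calls and not the running time.

\subsection{Lower Bounds}

Hiding a single basis is a classical way to obtain oracle lower bounds, see \cite{JK} and \cite{DKSa,DKSb}. It is usually applied to uniform matroids, and we need it in a more general form.

\begin{lem}\label{lem:hide}
Let $\M_0$ be a matroid with $0<r<n$, and let $\Hc$ be the set of all its bases with a given non-dominated outcome $y$. Suppose that $H-f+e$ is a basis outside $\Hc$ whenever $H\in\Hc$, $f\in H$ and $e\notin H$. Then the bases outside $\Hc$ define a matroid $\M$, and every algorithm that computes non-dominated sets with error probability at most $1/3$ makes at least $|\Hc|/3$ oracle calls on $\M$ in expectation.
\end{lem}

\begin{proof}
We first show that removing any $\Hc'\subseteq\Hc$ from the bases leaves a matroid. Let $B_1,B_2$ be remaining bases and $f\in B_1\setminus B_2$. Choose $e\in B_2\setminus B_1$ such that $H=B_1-f+e$ is a basis of $\M_0$. If $H\in\Hc'$, then $H\ne B_2$ and there is an $e'\in B_2\setminus H\subseteq B_2\setminus B_1$. Now $B_1-f+e'=H-e+e'$ is a remaining basis, which proves the exchange property.

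Let $\M_H$ arise from $\M$ by restoring one basis $H\in\Hc$. All proper subsets of $H$ are independent in $\M$, so the two oracles differ only at $H$. The outcome $y$ is non-dominated for $\M_H$ and is not attained in $\M$. Hence, on $\M$, every $H\in\Hc$ is queried with probability at least $1/3$.
\end{proof}

\begin{theorem}\label{thm:oracle}
\begin{enumerate}
\item[(a)] Let $s\ge2$, or $s=1$ and $p\ge2$, or $p\ge4$. For every $\varepsilon>0$ there are arbitrarily large instances with $N=n^{\bigo(1)}$ that require $2^{(1-\varepsilon)n}$ oracle calls. For $s=1$ and $p=2$, a lower bound of $2^{n/2}/n^{\bigo(1)}$ holds even if $o_2$ has only two categories.
\item[(b)] For $s=0$ and $p=3$ there are arbitrarily large instances with $N=2^{\bigo(\sqrt n\log n)}$ that require $2^{n-\bigo(\sqrt n\log n)}$ oracle calls.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $E$ be a grid with $k\ge2$ rows and $2\ell$ columns, and let $r=k\ell$. Denote the row and the column of $e$ by $a(e)$ and $b(e)$. Every swap changes a row count or a column count.

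(a) Call a set \emph{balanced} if it has $\ell$ elements in every row. Let the bases of $\M_0$ be the $r$-sets that differ from a balanced set by at most one exchange. This is a matroid: it is the union of a partition matroid with the uniform matroid of rank one, truncated to rank $r$. For $\ell=1$ it is known as the free spike. Since constant objectives may be added, it suffices to consider
\begin{align*}
(s,p)=(1,2):&\quad o_1=a,\quad o_2=b,\quad w=k+2\ell-a-b,\\
(s,p)=(0,4):&\quad o_1=a,\quad o_2=b,\quad o_3=-a,\quad o_4=-b,\\
(s,p)=(2,0):&\quad w_1=(n+1)^a+(n+1)^{k+b},\quad w_2=\max w_1-w_1 .
\end{align*}
In each case the outcome carries exactly the information of the row and column counts. The coefficients of every element have the same total, so no basis dominates another. There are at most $k^2$ vectors of row counts, and hence at most $k^2(k+1)^{2\ell}$ outcomes.

Let $\Hc$ be a largest class of balanced sets with equal column counts. Lemma~\ref{lem:hide} applies, and
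\[
|\Hc|\ge\binom{2\ell}{\ell}^k(k+1)^{-2\ell}\ge2^n(2\ell+1)^{-k}(k+1)^{-2\ell}.
\]
Fix $\ell$ with $\log_2(2\ell+1)\le\varepsilon\ell$ and let $k$ grow. For the second claim take $\ell=1$ in the first inequality.

(b) Here the grid construction of \cite{DKSb} suffices. Let $k=2\ell$, let $\M_0$ be uniform of rank $r$, and take the objectives $a$, $b$ and $-a-b$. Again no basis dominates another. There are at most $(k+1)^{4k}$ outcomes, and we apply Lemma~\ref{lem:hide} to the most frequent one.
\end{proof}

Theorems~\ref{thm:delay}, \ref{thm:two} and~\ref{thm:oracle} cover all pairs $(s,p)$.

\begin{kor}\label{kor:class}
Problem \eqref{p:main} can be solved with an output-polynomial number of oracle calls if and only if $s\le1$ and $s+p\le2$. For $s=1$ it can be solved in output-polynomial time if and only if $p\le1$.
\end{kor}

\section{Spanning Tree Problems}\label{sec:trees}

The Exponential Time Hypothesis (ETH) implies that one cannot decide in time $2^{o(k)}$ whether a graph with $k$ vertices has a stable set of a given size \citep{IPZ}. We use it to prove the following result.

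\begin{theorem}\label{thm:eth}
Assume the ETH and let $\alpha<5/4$. For spanning trees with one sum objective and four ordinal objectives, no algorithm computes the non-dominated set in time $2^{\bigo(\log^\alpha(n+N))}$. This holds for series-parallel multigraphs with polynomially bounded costs. In particular, there is no output-polynomial algorithm.
\end{theorem}

\subsection{Loads and Bundles}

Our graphs consist of components joined in series, so that a spanning tree makes an independent choice in each component. Most components are \emph{bundles} of parallel edges, called \emph{options}. Every component has a \emph{default} choice, and the defaults form a tree $T_0$.

A \emph{threshold} $(i,t)$ lies between the categories $t$ and $t+1$ of $o_i$. The \emph{load} of a tree $T$ at this threshold is
\[
|\{e\in T:o_i(e)>t\}|-|\{e\in T_0:o_i(e)>t\}|,
\]
and the \emph{cost} of $T$ is $w(T)-w(T_0)$. Both are sums over the components. By \eqref{eq:thr}, dominance is the componentwise comparison of cost and loads. Negative weights are harmless, as a constant can be added to all edges.

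An option \emph{uses} a set of consecutive thresholds of one objective if it contributes $+1$ to exactly these loads of that objective, and it \emph{frees} them if it contributes $-1$. This is realized by putting the default and the option at the two ends of the interval. In objectives that are not mentioned, all options of a bundle have category $0$. As a first application, we show that the efficiency test of Theorem~\ref{thm:supp} is unlikely to extend to two ordinal objectives.

\begin{theorem}\label{thm:conp}
Deciding whether a spanning tree is efficient w.r.t.\ two ordinal objectives is coNP-complete.
\end{theorem}

\begin{proof}
A dominating tree certifies inefficiency. For hardness, take a CNF formula. In $o_1$ reserve consecutive thresholds for the clauses and, for each literal, consecutive thresholds for its occurrences. In $o_2$ reserve consecutive thresholds for the variables and one spare threshold, and a relay threshold for every occurrence.

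Each bundle has one non-default option. The start option uses all clause thresholds and frees all variable thresholds and the spare one. The option of a literal uses its variable threshold and frees its occurrence thresholds. Every occurrence has two bundles: one uses its occurrence threshold and frees its relay, the other uses the relay and frees the threshold of its clause.

Let $T\ne T_0$ have no positive load. Tracing used thresholds back to the options that free them shows that $T$ contains the start option. Hence each clause is served by a chosen literal, and at most one literal per variable is chosen. So the formula is satisfiable. Conversely, a satisfying assignment yields a tree without positive load and with a negative load at the spare threshold. Thus $T_0$ is efficient if and only if the formula is unsatisfiable.
\end{proof}

This does not imply Theorem~\ref{thm:eth}, because these instances may have exponentially many non-dominated points. We need an instance in which almost all partial solutions are dominated.

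\subsection{Construction}

Let $G=(V,F)$ be a graph with $V=\{1,\dots,k\}$ and $F\neq\emptyset$, and let $1\le\kappa\le k$. We ask for a stable set of size $\kappa$. By adding isolated vertices and increasing $\kappa$ accordingly, we may assume that $k=q^5$ with $q\ge2$. Set
\[
g=q^4,\qquad L=3q^3,\qquad \Gamma=q^6-\kappa+1,\qquad R=4q^6 .
\]
Vertex $u$ has the \emph{level} $\lceil u/q\rceil\in\{1,\dots,g\}$. The objectives $o_1,o_2$ have the categories $0,\dots,g+1$. The thresholds $(3,t)$ and $(4,t)$ with $0\le t\le2k+1$ are called \emph{fine}. Further thresholds of $o_3$ and $o_4$ are appended above them as needed.

The idea is as follows. Selected vertices are recorded at the fine thresholds, which are the only ones that can produce many outcomes. Once $L$ auxiliary components of a common kind are active, an efficient tree can select only few vertices. Licenses, counters and detectors force every efficient tree into this situation, unless $G$ has a large stable set.

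\paragraph{Vertex Bundles}
A vertex $u$ of level $\beta$ has a bundle with five options.
\begin{center}
\begin{tabular}{lccccr}
\toprule
option&$o_1$&$o_2$&$o_3$&$o_4$&cost\\
\midrule
default&$\beta$&$\beta$&$2u$&$2u$&$0$\\
select&$\beta$&$\beta$&$2u+1$&$2u+1$&$-1$\\
shift 1&$\beta+1$&$0$&$2u$&$2u$&$-q$\\
shift 2&$0$&$\beta+1$&$2u$&$2u$&$-q$\\
drop&$0$&$0$&$2u$&$2u$&$R$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Sliding}
All other components are \emph{auxiliary}, and they are \emph{active} if they deviate from their default. Each of them \emph{slides} in one objective $o_i$, $i\in\{1,2\}$. This means that each of its non-default edges exists in $g+2$ parallel versions, one for every \emph{position} $z\in\{0,\dots,g+1\}$. Version $z$ has category $z$ in $o_i$, and $g+1-z$ is added to its base cost. Default options of bundles have weight $0$.

\paragraph{License Bundles}
Take new consecutive thresholds $P_1,\dots,P_L$ of $o_3$ and $Q_1,\dots,Q_{2L}$ of $o_4$. There are $2L+2$ bundles of each of the types $0,\dots,2L$. Their defaults have $o_1=o_2=g+1$. Their other options have $o_2=0$ and slide in $o_1$.
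\begin{itemize}
\item The \emph{regular} option of type $0$ uses all $P_j$, frees all $Q_j$ and has base cost $\Gamma$.
\item The \emph{regular} option of type $j\ge1$ uses $Q_j$, frees $P_{\lceil j/2\rceil}$ and has base cost $0$.
\item Every bundle also has a \emph{drop} option of base cost $R$. It frees the same thresholds as the regular option and uses none.
\end{itemize}

Vertex and license bundles are called \emph{inner}. The thresholds of $o_1$ and $o_2$, the $P_j$ and the $Q_j$ are \emph{monitored}. A choice of inner options is \emph{legal} if its total contribution to each monitored load is at most $0$. Every inner choice costs at least $-kq=-q^6$.

Let $I^*$ be the inner choice that drops everywhere, with all positions equal to $0$. It minimizes the inner contribution to all loads simultaneously. For a monitored threshold $\theta$, write this contribution as $1-H_\theta$, where $H_\theta\ge1$.

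\paragraph{Counters}
Every monitored threshold $\theta$ has its own counter. Let $\theta$ belong to $o_i$, and choose $\{a,b\}=\{3,4\}$ with $a\ne i$. Let $U_\theta$ be the smallest set that contains $H_\theta$ and, with each $m\ge2$, also $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. Then $|U_\theta|=\bigo(1+\log H_\theta)$.

For $m\in U_\theta$ take a new threshold $A_m$ of $o_a$ and, if $m\ge2$, two new consecutive thresholds $A_m',A_m''$ of $o_b$. The counter has $H_\theta+2L$ bundles of each of the following types, where $m\in U_\theta\setminus\{1\}$.
\begin{center}
\begin{tabular}{lllr}
\toprule
type&uses&frees&base cost\\
\midrule
input&$\theta$&$A_1$&$0$\\
left $m$&$A_{\lfloor m/2\rfloor}$&$A_m'$&$0$\\
right $m$&$A_{\lceil m/2\rceil}$&$A_m''$&$0$\\
merge $m$&$A_m',A_m''$&$A_m$&$0$\\
reward&$A_{H_\theta}$&none&$-\Omega$\\
\bottomrule
\end{tabular}
\end{center}
These bundles slide in one of $o_1,o_2$ that is different from $o_i$, and their default category there is $0$. The integer $\Omega$ exceeds $4(g+1)\max_\theta H_\theta+q^6$ plus the cost of $I^*$ by one.

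\paragraph{Detectors}
Let $\Lambda=2L(g+4)+q^6$, and write the edges of $G$ as pairs $(u,v)$ with $u<v$. There are $2L$ detectors. Each consists of a path, which is its default, and of \emph{marked} edges joining the two ends of the path. For every $(u,v)\in F$ it has
\begin{itemize}
\item a path edge with categories $(0,0,2u,2v)$ and weight $-\Lambda(u+v)$,
\item a marked edge with categories $(z,0,2u+1,2v+1)$, sliding in $o_1$, with base weight $-\Lambda(u+v)-(g+4)$.
\end{itemize}
An active detector exchanges exactly one path edge for one marked edge.

The resulting multigraph is series-parallel, and its size and weights are polynomial in $k$. Note that counters and detectors never contribute negatively to a monitored load.

\subsection{Analysis}

An inner choice is \emph{plain} if it consists of default and select options only.

\begin{lem}\label{lem:legal}
\begin{enumerate}
\item[(a)] A legal inner choice without drops is plain, or it has more than $L$ active license bundles, including one of type $0$.
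\item[(b)] Every legal inner choice that is not plain costs at least $1-\kappa$.
\item[(c)] There is an inner choice $I_0$ of cost $1-\kappa$ whose contribution is non-positive at all thresholds and negative at some.
\end{enumerate}
\end{lem}

\begin{proof}
(a) An active bundle of type $j\ge1$ requires one of type $0$ to free $Q_j$. An active bundle of type $0$ requires $L$ further bundles to free $P_1,\dots,P_L$. Now suppose that no license bundle is active. If a shift occurs, take one of highest level $\beta$, say shift $i$. It contributes $+1$ at $(i,\beta)$, and only a shift of higher level could contribute $-1$ there. This contradicts legality.

(b) By (a), the choice contains an option of cost at least $\min\{R,\Gamma\}=\Gamma$. Hence it costs at least $\Gamma-q^6=1-\kappa$.

(c) Take one regular option of each of the types $0,2,4,\dots,2L$ at position $g+1$, and shift 2 in every vertex bundle. This costs $\Gamma-q^6$. The contributions in $o_2$ are at most $q-(L+1)<0$, and all others are at most $0$.
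\end{proof}

Call a tree \emph{good} if its cost is at most $-\kappa$, all its positive loads occur at thresholds $(3,2u)$ or $(4,2u)$ with $u\in V$, and these vertices $u$ form a stable set of $G$. This can be checked from the outcome, and a tree that dominates a good tree is good.

\begin{lem}\label{lem:good}
A good tree exists if and only if $G$ has a stable set of size $\kappa$.
\end{lem}

\begin{proof}
Selecting such a stable set and keeping all other defaults gives a good tree. Conversely, let $T$ be good, with associated stable set $S$.

We first show that no reward is active. In the counter of $\theta$, give $A_m$, $A'_m$ and $A''_m$ the values $m$, $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. Consider the sum of the loads at these thresholds, weighted by their values. It is at most $0$, and it equals $H_\theta$ times the number of active rewards minus the number of active inputs. So an active reward implies at least $H_\theta$ active inputs. The load at $\theta$ would then be at least $(1-H_\theta)+H_\theta=1$, which is impossible. In particular, the counters have non-negative cost.

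Next we show that no detector is active. Only detectors contribute to the loads at $(3,2u+1)$ and $(4,2u+1)$, $0\le u\le k$. These loads are non-positive; let $-\Delta$ be their sum. Then $\Delta$ is the sum of $u+v$ over the removed path edges minus the same sum over the added marked edges. Thus $T$ costs at least
\[
\Lambda\Delta-2L(g+4)-q^6=\Lambda(\Delta-1).
\]
It follows that $\Delta=0$, so all these loads vanish. The contribution of the detectors at $(3,2u)$ is therefore the number of added marked edges with first vertex $u$, and similarly at $(4,2v)$ for the second vertex. No other component contributes negatively there. An added marked edge $(u,v)$ would hence give $u,v\in S$, contradicting stability.

Consequently, the inner choice of $T$ is legal and costs at most $-\kappa$. By Lemma~\ref{lem:legal}(b) it is plain. It thus selects at least $\kappa$ vertices, all of which lie in $S$.
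\end{proof}

It remains to bound $N$. Call a tree \emph{flexible} if at least $L$ of its active components slide in the same objective.

\begin{lem}\label{lem:few}
An efficient flexible tree selects fewer than $9q^4$ vertices.
\end{lem}

\begin{proof}
Fix $L$ active components that slide in $o_i$. Suppose that at least $9q^4=3Lq$ vertices are selected. Then there are selected vertices $u_1,\dots,u_{3L}$ with levels $\beta_1<\dots<\beta_{3L}$. We construct a cheaper tree without increasing any load.

First assume that one of the $L$ components has a position $z>\beta_L$. Move it to position $0$. This costs at most $g+1$ and lowers the loads at all $(i,t)$ with $t<z$ by one. Switch $u_1,\dots,u_L$ to shift $i$. This raises only the loads at the distinct thresholds $(i,\beta_1),\dots,(i,\beta_L)$, each by one, and it saves $L(q-1)>g+1$.

Otherwise all $L$ positions are at most $\beta_L$. Switch $u_{3L}$ to drop and $u_{2L+1},\dots,u_{3L-1}$ to shift $3-i$, at a total cost of at most $R+1$. In $o_{3-i}$ the shifts use distinct thresholds, all of which are freed by the drop. In $o_i$ every load at $(i,t)$ with $t<\beta_{2L+1}$ falls by $L$. Since $\beta_L+L\le\beta_{2L}$, we can now raise each of the $L$ positions by $L$. This saves $L^2=9q^6>R+1$.
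\end{proof}

\begin{lem}\label{lem:flex}
If $G$ has no stable set of size $\kappa$, then every efficient tree is flexible.
\end{lem}

\begin{proof}
Suppose that $T$ is efficient and not flexible. Then fewer than $2L$ auxiliary components are active. So there remain an inactive detector, three inactive license bundles of every type, and $H_\theta$ inactive bundles of every type in the counter of $\theta$. In each of the following steps, components that are not mentioned stay unchanged.

\emph{The inner choice is legal.} Suppose that it contributes at least $1$ at a monitored threshold $\theta$. Split $H_\theta$ recursively into halves, which gives a binary tree with $H_\theta$ leaves. Activate an input for each leaf, a left, a right and a merge bundle for each internal node, and one reward, all at position $0$. These fewer than $4H_\theta$ bundles together contribute $H_\theta$ at $\theta$ and $0$ elsewhere. If we also replace the inner choice by $I^*$, then no load increases. By the choice of $\Omega$ the cost decreases, a contradiction.

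\emph{The inner choice has no drop.} Otherwise, reset one dropping bundle to its default. This saves at least $R$, raises each monitored load by at most one, and changes no other load. Activate three regular options of type $0$ and two of every other license type. Put one of them at position $0$ and the rest at position $g+1$. This changes the load at each $P_j$ by $3-4$, at each $Q_j$ by $2-3$, and lowers each load in $o_1$ and $o_2$ by at least one. It costs $3\Gamma+g+1<R$, again a contradiction.

Since $T$ is not flexible, Lemma~\ref{lem:legal}(a) now shows that the inner choice is plain.

\emph{The selected set is stable.} Suppose that it contains both ends of $(u,v)\in F$. Reset $u$ and $v$ to their defaults at cost $2$. In an inactive detector, exchange the path edge of $(u,v)$ for its marked edge at position $0$, at cost $-3$. No load increases, a contradiction.

Hence at most $\kappa-1$ vertices are selected. The inner choice thus costs at least $1-\kappa$, and all its contributions are non-negative. Replacing it by $I_0$ from Lemma~\ref{lem:legal}(c) gives a tree that dominates $T$.
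\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
We may assume $\alpha\ge1$. Suppose that $G$ has no stable set of size $\kappa$. By Lemmas~\ref{lem:few} and~\ref{lem:flex}, every efficient tree selects fewer than $9q^4$ vertices. Its fine loads are determined by the selected set and the choices in the $2L$ detectors, which leaves at most $(k+1)^{9q^4}n^{4L}$ possibilities. There are $\bigo(q^4\log q)$ other thresholds, each with at most $2n+1$ possible loads. Two non-dominated points with the same loads coincide. Hence $N\le N_0$ for an explicit bound
\[
N_0=2^{\bigo(q^4\log^2q)}=2^{\bigo(k^{4/5}\log^2k)}.
\]

Now let $G$ be arbitrary. Run the supposed algorithm for the time it may take when $N\le N_0$, which is $2^{o(k)}$ since $\alpha<5/4$. If it does not stop, then $G$ has a stable set of size $\kappa$. If it stops, then by Lemma~\ref{lem:good} such a set exists if and only if one of the returned outcomes is good. This decides the stable set problem in time $2^{o(k)}$ and contradicts the ETH.
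\end{proof}

\section{Conclusion}\label{sec:concl}

In this paper we study matroid problems with ordinal objectives whose categories are part of the input. A sum objective can be combined with one ordinal objective at polynomial cost per non-dominated point. A second ordinal objective already forces exponentially many independence tests, and with four ordinal objectives the ETH excludes output-polynomial algorithms even for spanning trees.

Two questions remain open. For two ordinal objectives without a sum objective, we bound the number of oracle calls, but we do not know whether the running time can be output-polynomial. For spanning trees with one sum objective, the cases of two and three ordinal objectives lie between Theorems~\ref{thm:delay} and~\ref{thm:eth}.

\end{document}
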